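\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\db}{\bar\partial}
\newcommand{\dK}{d_{\mathrm{K}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the sharp rates in the CLT for the LUE with Sobolev test functions}
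\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hu proved convergence of the variance and a central limit theorem for linear spectral statistics of the $n\times n$ Laguerre Unitary Ensemble (LUE) with fixed integer parameter, under a condition of $H^{1/2}$ type. We determine how far these results can be made quantitative. Over a large ball of $H^s(\RR)$, with the limiting variance bounded below, the worst Kolmogorov distance between the standardized statistic and a Gaussian has exact order $n^{1-2s}$ for $\frac12<s<1$, $(\log n)^{3/2}/n$ for $s=1$, and $1/n$ for $s>1$. The worst error in the variance has exact order $n^{-(4s-2)/3}$ for $\frac12<s<1$, $n^{-2/3}(\log n)^{1/2}$ for $s=1$, and $n^{-2s/3}$ for $1<s\le\frac32$. For $s<1$ both lower bounds are attained by functions that are linear on the limiting spectrum and have a small bump just beyond the soft edge. The upper bounds come from an exact formula of Borodin--Okounkov type.
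\end{abstract}

\maketitle

\section{Introduction and main results}
Fix an integer $\alpha\ge0$ and let $X$ be an $(n+\alpha)\times n$ matrix of independent standard complex Gaussians. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $M_n=\frac1nX^*X$ form the LUE. We study the linear spectral statistics
\[
\cN[f]:=\sum_{j=1}^nf(\lambda_j),\qquad \cN^\circ[f]:=\cN[f]-\EE\cN[f],\qquad \sigma_n^2[f]:=\Var(\cN[f]).
\]
The limiting spectrum is $[0,4]$, with a hard edge at $0$ and a soft edge at $4$. For bounded $f$ with bounded derivative, $\cN^\circ[f]$ tends to a Gaussian \cite{LP} of variance
\begin{equation}\label{eq:V}
V[f]:=\frac14\sum_{k\ge1}ka_k^2,\qquad\text{where } f(2+2\cos\vartheta)=\sum_{k\ge0}a_k\cos k\vartheta .
\end{equation}

One line of work, prompted by a conjecture of Johansson \cite{J}, asks how rough $f$ may be in theorems of this kind; see \cite{SW,K,LS,Z}. For the LUE, Hu \cite{Hu} proved that $\sigma_n^2[f]\to V[f]$ and that the CLT holds whenever $f$ is bounded and a weighted $H^{1/2}$ seminorm of $f$ on $[0,4+\varepsilon]$ is finite. He remarks that some hypothesis beyond the soft edge should be expected, although $V[f]$ ignores that region. His results give no rate.

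A second line of work concerns rates for smooth $f$. Lambert, Ledoux and Webb \cite{LLW} proved Wasserstein bounds for one-cut $\beta$-ensembles. For these ensembles Angst, Herry, Malicet and Poly \cite{AHMP} obtained the rate $1/n$ in total variation for sufficiently smooth $f$, and slower rates when $f'$ is H\"older. Bao and He \cite{BH} found nearly optimal Kolmogorov rates for Wigner matrices and smooth $f$. For the LUE and $f$ analytic near the spectrum, Berezin and Bufetov \cite{BB} proved the Kolmogorov rate $n^{-1/5}$. They asked for the optimal rates and their dependence on the smoothness of $f$ \cite[Remark 1.3]{BB}. Rates depending on smoothness are also known for Haar unitary matrices \cite{DS}, which have no edge. We know of no earlier result giving the exact order for rough test functions in the presence of a soft edge.

We find the exact order in both of Hu's results. For $s>\frac12$ put
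\[
\eta_n:=n^{-(2s-1)/3},\qquad
\theta_n:=\begin{cases}\eta_n,&s<1,\\ n^{-1/3}(\log n)^{1/2},&s=1,\\ n^{-1/3},&s>1.\end{cases}
\]
Let $\cF_s(M)$ be the set of real $f\in H^s(\RR)$ with $\|f\|_{H^s}\le M$ and $V[f]\ge1$. We write $\dK$ for the Kolmogorov distance and $Z$ for a standard Gaussian. All statements are for large $n$, with constants depending only on $\alpha$, $s$ and $M$.

\begin{theorem}\label{thm:var}
Let $\frac12<s\le\frac32$. With the supremum taken over real $f$,
\[
\sup_{\|f\|_{H^s}\le1}\big|\sigma_n^2[f]-V[f]\big|\asymp\eta_n\theta_n=
\begin{cases}n^{-(4s-2)/3},&\frac12<s<1,\\ n^{-2/3}(\log n)^{1/2},&s=1,\\ n^{-2s/3},&1<s\le\frac32.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:BE}
Let $s>\frac12$. There is $M_0=M_0(s)$ such that for every $M\ge M_0$,
\[
\sup_{f\in\cF_s(M)}\dK\Big(\frac{\cN^\circ[f]}{\sigma_n[f]},Z\Big)\asymp\theta_n^3=
\begin{cases}n^{1-2s},&\frac12<s<1,\\ n^{-1}(\log n)^{3/2},&s=1,\\ n^{-1},&s>1.\end{cases}
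\]
Moreover, for every positive sequence $\varepsilon_n\to0$ there is a single real $f\in H^s$ with $V[f]>0$ for which this distance is not $O(\varepsilon_n\theta_n^3)$.
\end{theorem}

\begin{corollary}\label{cor}
For $s>\frac12$ and $M\ge M_0(s)$,
\[
\sup_{f\in\cF_s(M)}\dK\Big(\frac{\cN^\circ[f]}{\sqrt{V[f]}},Z\Big)\asymp\max(\eta_n\theta_n,\,n^{-1}).
\]
\end{corollary}

The rate $1/n$ therefore holds uniformly on $\cF_s(M)$ exactly when $s>1$ if one divides by the true standard deviation, and exactly when $s\ge\frac32$ if one divides by its limit. This answers the question of \cite{BB} for the LUE with integer $\alpha$ on the Sobolev scale, provided that the statistic is centred at its mean, as in \cite{Hu}. The paper \cite{BB} centres at an asymptotic expression for the mean, and we do not study the error in that expression.

The lower bounds give a quantitative form to Hu's remark. A bump of width $n^{-2/3}$ and height $\eta_n$ has bounded $H^s$ norm. Placed just to the right of $4$, it leaves $V[f]$ unchanged, yet an eigenvalue falls in it with probability bounded away from zero. Its second and third cumulants have orders $\eta_n^2$ and $\eta_n^3$. For $s<1$ the theorems say that no roughness in the bulk or at the hard edge does worse.

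\subsection{Methodology}
\begin{enumerate}
\item We write $\EE e^{\cN^\circ[f]}$ exactly as a Gaussian factor times a Fredholm determinant. The model is the Toeplitz identity of Geronimo--Case and Borodin--Okounkov \cite{GC,BO}; an identity of that kind was used for Kolmogorov bounds for the Bessel process in \cite{G}. Our derivation combines the Fokas--Its--Kitaev problem \cite{FIK}, the non-analytic lenses of McLaughlin and Miller \cite{MM}, and the resolvent formula for integrable kernels \cite{IIKS}. Deift \cite{D2} used such kernels to prove the strong Szeg\H{o} theorem.
\item The determinant depends on $f$ through a function $B$ that vanishes at the edges. This vanishing compensates for the growth of the eigenvalue spacing near the soft edge and gives the sharp bound on the cubic term.
\item The resulting expansion of the characteristic function holds for $|t|\le c\log n$. We reach $\log^2n$ by the three circles theorem. Beyond that we use a winding number estimate, modelled on the relation between degree and the $H^{1/2}$ norm \cite{BN}.
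\item The lower bounds come from the bump above and the trace, together with a sum over about $\log n$ scales when $s=1$.
\end{enumerate}

\subsection{On notation and convention}
\begin{enumerate}
\item $A\lesssim A'$ means $A\le CA'$, and $\asymp$ means that both inequalities hold. The positive constants $c,C$ may change between occurrences. The third cumulant of $\cN[f]$ is $\kappa_3[f]$.
\item We write $z=x+iy$, $dA$ for area measure and $\sigma_3=\operatorname{diag}(1,-1)$. Subscripts $\pm$ denote boundary values from above and below.
\item We set $a=n^{-2}$, $I=[a,4]$, $\delta(z)=\min(|z-a|,|z-4|)$ and $u=u(z)=n^{2/3}\delta(z)$. The even smooth function $\chi_0$ equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$.
\end{enumerate}

\section{An exact formula for the Laplace transform}
\subsection{Relevant asymptotics and background}
Let $w(z)=z^\alpha e^{-nz}$. Suppose that $f$ is smooth and bounded with bounded derivatives, and that $\EE e^{\cN[f]}\ne0$. Let $Y_f$ be the Fokas--Its--Kitaev matrix for the weight $we^f$ \cite{FIK,D1}. It is holomorphic off $[0,\infty)$, has determinant $1$, grows at most logarithmically at $0$, and satisfies
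\begin{equation}\label{eq:RH}
Y_{f,+}=Y_{f,-}\begin{pmatrix}1&we^f\\0&1\end{pmatrix}\ \text{on }(0,\infty),\qquad Y_f(z)=(1+O(z^{-1}))z^{n\sigma_3}\ \text{at }\infty.
\end{equation}
Its first column consists of orthogonal polynomials, and its second of their weighted Cauchy transforms. The one-point function for the weight $we^f$ is $\frac{1}{2\pi i}we^f(Y_f^{-1}Y_f')_{21}$. Put $Y=Y_0$ and
\[
\cL=\{z:a<x<4,\ 0<|y|\le\delta(x)/2\},\qquad \Sigma=(0,a)\cup(4,\infty),\qquad\Omega=\cL\cup\Sigma .
\]
Let $\bv=w^{1/2}Ye_1$ on $\Sigma$ and $\bv=w^{-1/2}Ye_2$ on $\cL$, and define the symmetric kernel
\begin{equation}\label{eq:K}
K(z,\zeta):=\frac{\det(\bv(\zeta),\bv(z))}{2\pi i(z-\zeta)},\qquad z,\zeta\in\Omega .
\end{equation}
On $\Sigma^2$ this is the correlation kernel $K_n$ of the LUE. For small constants $c,c_0>0$ put
\[
\cE=e^{-cn|y|\delta^{1/2}}\ \text{on }\cL,\qquad\cE=e^{-cu}\ \text{on }\Sigma,
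\]
and let $\Pi$ be the set of pairs $(z,\zeta)$ in opposite open half planes with $|z-\zeta|\le c_0\delta(z)$.

\begin{lemma}\label{lem:K}
On $\Omega$,
\begin{equation}\label{eq:Kbound}
|K(z,z)|\lesssim\frac{\cE(z)}{\delta(z)},\qquad
|K(z,\zeta)|^2\lesssim\cE(z)\cE(\zeta)\Big(\frac1{\delta(z)\delta(\zeta)}+\frac{\mathbf 1_\Pi(z,\zeta)}{|z-\zeta|^2}\Big).
\end{equation}
Let $x_n=4+2(\alpha+1)/n$, $q(z)=\frac12\sqrt{(x_n-z)/z}$ and $\Theta(z)=\int_2^zq$. Then, uniformly on compact subsets of $(0,4)^2$,
\begin{equation}\label{eq:sine}
K_n(x,x')=\frac{\sin n(\Theta(x)-\Theta(x'))}{\pi(x-x')}+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_0(x)=\sqrt n\,\psi_n(nx)$, where $\psi_k$ are the orthonormal Laguerre functions. Let $\varphi$ be the constant multiple of the first entry of $\bv$ that equals $\varphi_0$ on $\Sigma$. Then $\varphi(\bar z)=-\overline{\varphi(z)}$ on $\cL$, and $\varphi_+-\varphi_-=\varphi_0$ on $I$. The matrix $\Psi=Yw^{\sigma_3/2}$ has constant jumps, so Liouville's theorem gives $z\Psi'=(\text{const}-nz\sigma_3/2)\Psi$. Both columns thus obey the differential relations of the Laguerre functions. One of these is
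\[
x\psi_n'=\big(n+\tfrac{\alpha-x}2\big)\psi_n-\sqrt{n(n+\alpha)}\,\psi_{n-1}.
\]
Put $\varphi_1=z\varphi'/n$ and $g=\sqrt z\,\varphi$. The Christoffel--Darboux formula and Laguerre's equation now give, on all of $\Omega$,
\begin{equation}\label{eq:ode}
K(z,\zeta)=\frac{\varphi(z)\varphi_1(\zeta)-\varphi_1(z)\varphi(\zeta)}{z-\zeta}-\frac{\varphi(z)\varphi(\zeta)}2,\qquad
g''=\Big(-n^2q^2+\frac{\alpha^2-1}{4z^2}\Big)g .
\end{equation}
Let $\tilde\delta$ be $\delta+n^{-2}$ or $\delta+n^{-2/3}$, according as $a$ or $4$ is the nearer endpoint. We claim that
\begin{equation}\label{eq:claim}
|\varphi|\lesssim\tilde\delta^{-1/4}\cE,\qquad|\varphi_1|\lesssim\tilde\delta^{1/4}\cE,\qquad
|K(z,\zeta)|\lesssim\frac{\cE(z)\cE(\zeta)}{\tilde\delta(z)},
\end{equation}
the last bound for $|z-\zeta|\le c_0\delta(z)$ and $(z,\zeta)\notin\Pi$. Such a pair lies in $\Sigma$ or in one half of $\cL$, and by symmetry we need only consider the upper half. There are four regions.

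\emph{The lens, with $x\le4-n^{-2/3}$.} Continue $g$ from the upper half plane to the strip $S=\{a/2\le x\le4-n^{-2/3}/2\}$. There $\Re q>0$, so $\Im\Theta$ increases along vertical lines. We use the Liouville--Green bound \cite[Ch.~6, Thm.~11.1]{O}. It says that on each such line the solution recessive at $+i\infty$ is $q^{-1/2}e^{in\Theta}(1+\epsilon)$ with $|\epsilon|\le e^{\mathcal V}-1$, where
\[
\mathcal V=\frac1n\int_\RR\Big|q^{-1/2}(q^{-1/2})''-\frac{\alpha^2-1}{4z^2q}\Big|dy
\lesssim\frac1n\int_\RR\frac{|z|^{-2}+|x_n-z|^{-2}}{|q|}dy\lesssim\frac{x^{-1/2}+(4-x)^{-3/2}}n .
\]
As $y\to+\infty$, both $g$ and $q^{-1/2}e^{in\Theta}$ are asymptotic to constant multiples of $z^{-nx_n/4}e^{nz/2}$. Hence $g=c_nq^{-1/2}e^{in\Theta}(1+\epsilon)$ on $S$ with a single constant $c_n$. Here $\epsilon$ is holomorphic, $O(1)$ on $S$, and $O(1/n)$ near $z=2$. The identity $\det(\bv_-,\bv_+)=-1$ reads $\Im(g'\bar g)=n/4\pi$ on $I$. Evaluating at $2$ gives $|c_n|\lesssim1$.

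For $z$ in the present region, $S$ contains a disc of radius $c\tilde\delta(z)$ about $z$. On it $|zq|\asymp\tilde\delta^{1/2}$ and $|z|/(n\tilde\delta)\lesssim\tilde\delta^{1/2}$. Cauchy's estimates therefore give, for $k=0,1$,
\begin{equation}\label{eq:amp}
|(e^{-in\Theta}\varphi)^{(k)}|\lesssim\tilde\delta^{-1/4-k},\qquad|(e^{-in\Theta}\varphi_1)^{(k)}|\lesssim\tilde\delta^{1/4-k}.
\end{equation}
In the upper half of $\cL$ we have $\Re q\gtrsim|q|\gtrsim\delta^{1/2}$, so $|e^{in\Theta}|\le\cE$. Factoring $e^{in\Theta(z)+in\Theta(\zeta)}$ out of $K$ in \eqref{eq:ode} proves \eqref{eq:claim}.

\emph{The disc $|z-4|\le2n^{-2/3}$.} The coefficient of the equation for $g$ is $O(n^{4/3})$. Gronwall's inequality, started at $4-n^{-2/3}$, gives $|\varphi^{(k)}|\lesssim n^{1/6+2k/3}$ for $k\le2$. This holds for the continuations of $\varphi_\pm$, hence for $\varphi_0$, and implies \eqref{eq:claim}.

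\emph{The ray $x\ge4+2n^{-2/3}$.} The coefficient lies between $cn^{4/3}$ and $Cn^{4/3}u$, and $g\to0$ at infinity. The maximum principle gives $|g|\lesssim n^{1/6}e^{-cu}$. The equation and $g'=-\int_x^\infty g''$ then give $|g^{(k)}|\lesssim n^{1/6+2k/3}e^{-cu}$ for $k\le2$, with a smaller $c$. This implies \eqref{eq:claim}.

\emph{The interval $(0,a)$.} We use $e^{-x/2}|L_k^\alpha(x)|\le\binom{k+\alpha}k$ for $x\ge0$ \cite[18.14.8]{NIST} and $(L_n^\alpha)'=-L_{n-1}^{\alpha+1}$. They show that $\psi_k(x)$ for $k\le n$, and also $x\psi_n'(x)$, are $O(1)$ for $x\le1/n$. So $|\varphi|\lesssim n^{1/2}$, $|\varphi_1|\lesssim n^{-1/2}$ and $|K_n|\lesssim n^2$ on $(0,a)$. This completes the proof of \eqref{eq:claim}.

Write $\delta',\tilde\delta'$ for the values at $\zeta$. By \eqref{eq:ode} and \eqref{eq:claim},
\[
|K(z,\zeta)|^2\lesssim\frac{\cE(z)^2\cE(\zeta)^2}{(\tilde\delta\tilde\delta')^{1/2}}\Big(1+\frac{\tilde\delta+\tilde\delta'}{|z-\zeta|^2}\Big).
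\]
The term $1$ is consistent with \eqref{eq:Kbound} because $\delta^{1/2}\cE\lesssim1$. On $\Pi$ we have $\tilde\delta\asymp\tilde\delta'$, which settles that case. There remains $|z-\zeta|>c_0\delta$, where $|z-\zeta|\gtrsim\max(\delta,\delta')$. If the nearer endpoints agree, use $\max(\tilde\delta/\tilde\delta',\tilde\delta'/\tilde\delta)\le\max(\delta/\delta',\delta'/\delta)$. If they differ, then also $|z-\zeta|\gtrsim1$ and the bracket is bounded. This proves \eqref{eq:Kbound}.

Finally, $K_n=K_{++}+K_{--}-K_{+-}-K_{-+}$ on $I^2$. On compact subsets of $(0,4)^2$ the first two terms are $O(1)$ by \eqref{eq:amp}. By \eqref{eq:amp} and $\det(\bv_-,\bv_+)=-1$,
\[
-K_{+-}(x,x')=\frac{e^{in(\Theta(x)-\Theta(x'))}}{2\pi i(x-x')}+O(1),
\]
and $-K_{-+}$ is its complex conjugate. This gives \eqref{eq:sine}.
\end{proof}

\subsection{Setup and the identity}
Call $F:\CC\to\CC$ \emph{admissible} if it is smooth, bounded with all its derivatives, and holomorphic near $[0,4]$. Write $f=F|_\RR$, let $r(z)=\sqrt{(z-a)(z-4)}\sim z$, and put
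\[
D(z):=\frac{r(z)}\pi\int_I\frac{f(t)}{z-t}\frac{dt}{|r(t)|},\qquad B:=D-F .
\]
The function $D$ is bounded and holomorphic off $I$. Expand $f(\frac{4+a}2+\frac{4-a}2\cos\vartheta)=\sum b_k\cos k\vartheta$. Then $B_\pm=\mp i\sum b_k\sin k\vartheta$ on $I$, and so
\begin{equation}\label{eq:VI}
V_I[f]:=\frac14\sum_kkb_k^2=-\frac1{2\pi i}\int_IB_+f'\,dx .
\end{equation}
Since $D=1$ when $f=1$, we also have
\begin{equation}\label{eq:G}
B=-rG_F,\qquad G_F(z):=\frac1\pi\int_I\frac{F(t)-F(z)}{t-z}\frac{dt}{|r(t)|},
\end{equation}
and $G_F$ is holomorphic near $I$.

Fix a cutoff $0\le\chi\le1$, smooth off $\{a,4\}$ and supported in $\overline\cL$, with $|\nabla\chi|\lesssim1/\delta$ and with $\chi=1$ on $\cL_0:=\{z\in\cL:|y|<\delta(x)/4\}$. We take $c_0$ so small that $\Pi\subset\cL_0^2$. Define measures on $\Omega$ by
\[
d\mu=\begin{cases}-2i\sgn(y)\,\db\big(\chi(e^B-1)\big)\,dA&\text{on }\cL,\\(e^{-B}-1)\,dx&\text{on }\Sigma,\end{cases}
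\qquad
d\nu=\begin{cases}(\chi|\db F|+|B||\db\chi|)\,dA&\text{on }\cL,\\|B|\,dx&\text{on }\Sigma.\end{cases}
\]
Let $\mu^\tau=\sum_{k\ge1}\tau^k\mu_k/k!$ be the measure $\mu$ belonging to $\tau F$. Since $\db B=-\db F$,
\begin{equation}\label{eq:muk}
|\mu_k|\le2k|B|^{k-1}\nu .
\end{equation}
We write $K\mu$ for the operator $h\mapsto\int K(\cdot,\zeta)h(\zeta)\,d\mu(\zeta)$ on $L^2(\nu)$. Its Carleman determinant $\det_2(1+K\mu)$ is given by a series involving only $K$ and $\mu$, so it may also be computed on $L^2(|\mu|)$.

\begin{prop}\label{prop:exact}
For admissible $F$,
\[
\EE e^{\cN^\circ[f]}=\exp\Big(\frac12V_I[f]+\int_\Omega K(z,z)\,d(\mu-\mu_1)\Big)\,{\det}_2(1+K\mu).
\]
\end{prop}

\begin{proof}
Constants in this proof may depend on $n$ and $F$. We first prove the identity for $\tau F$ with $\tau$ small. Put $\tilde Y=Y_{\tau f}$, $m=\sgn(y)\chi(e^{\tau B}-1)$ and
\[
R=e^{-\tau D(\infty)\sigma_3/2}\,\tilde Y\,e^{\tau D\sigma_3/2}\begin{pmatrix}1&0\\-m/w&1\end{pmatrix}Y^{-1}.
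\]
Then $\det R=1$ and $R(\infty)=1$. Also $R$ is bounded near $a$ and $4$, and grows at most like a power of the logarithm at $0$. It has no jump on $(a,4)$, because with $b=e^{\tau B_+}$,
\[
\begin{pmatrix}1&0\\(1-b^{-1})/w&1\end{pmatrix}\begin{pmatrix}b&w\\0&b^{-1}\end{pmatrix}\begin{pmatrix}1&0\\(1-b)/w&1\end{pmatrix}=\begin{pmatrix}1&w\\0&1\end{pmatrix}.
\]
Let $\hat\bv=R\bv$. For $\mathbf p\in\CC^2$, direct computation gives $(\db R)\mathbf p=(\db m)\det(\bv,\mathbf p)\hat\bv$ on $\cL$, and $(R_+-R_-)\mathbf p=(e^{-\tau B}-1)\det(\bv,\mathbf p)\hat\bv$ on $\Sigma$. The Cauchy--Pompeiu formula yields
\begin{equation}\label{eq:R}
R(z)\mathbf p=\mathbf p+\frac1{2\pi i}\int_\Omega\frac{\det(\bv(\xi),\mathbf p)}{\xi-z}\,\hat\bv(\xi)\,d\mu^\tau(\xi).
\end{equation}
Define $\hat K$ by \eqref{eq:K} with $\hat\bv$ in place of $\bv$. As $\det R=1$, the numerator of $\hat K-K$ is $\det(\hat\bv(\zeta),(R(z)-R(\zeta))\bv(z))$. Inserting \eqref{eq:R},
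\begin{equation}\label{eq:res}
\hat K(z,\zeta)=K(z,\zeta)-\int_\Omega K(z,\xi)\hat K(\xi,\zeta)\,d\mu^\tau(\xi).
\end{equation}
By continuity this also holds for $z=\zeta$.

Because $F$ is holomorphic near $I$, we have $B=O(\delta^{1/2})$, and $|y|\ge c\delta$ on $\cL\cap\operatorname{supp}\nu$. Hence $\delta^{-1}$ is locally $\nu$-integrable. On the support of $\nu\otimes\nu$ both kernels are $O((\delta(z)\delta(\zeta))^{-1/2})$ and decay exponentially at $+\infty$. They are therefore Hilbert--Schmidt on $L^2(\nu)$, and \eqref{eq:res} says that $\hat K=(1+K\mu^\tau)^{-1}K$. With a dot for $\partial_\tau$, it follows that
\begin{equation}\label{eq:der}
\partial_\tau\Big(\int K(z,z)\,d\mu^\tau+\log{\det}_2(1+K\mu^\tau)\Big)=\int\hat K(z,z)\,d\dot\mu^\tau .
\end{equation}

To evaluate the right side, let $\mathcal A=\tilde Y^{-1}\tilde Y'$ and $\tilde w=we^{\tau f}$, and let $\rho=\tilde w\mathcal A_{21}/2\pi i$ be the one-point function. By orthogonality, $W:=\mathcal A_{11}=\int\rho(t)(z-t)^{-1}dt$. Differentiating \eqref{eq:RH} gives
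\[
\mathcal A_{12,+}-\mathcal A_{12,-}=\tilde w(W_++W_-)+\tilde w' .
\]
From the definition of $R$, we have $\hat K(x,x)=e^{\tau B}\rho$ on $\Sigma$, and $\hat K(z,z)=-e^{-\tau D}\mathcal A_{12}/(2\pi iw)$ on $\cL$. The latter is bounded and holomorphic. Stokes' theorem on each half of $\cL$, with $B_-=-B_+$, gives
\[
\int\hat K(z,z)\,d\dot\mu^\tau=-\int_\Sigma B\rho\,dx+\frac1{2\pi i}\int_IB_+\Big(W_++W_-+\frac{w'}w+\tau f'\Big)dx .
\]
The function $WD$ has jump $(W_++W_-)B_+-2\pi if\rho$ on $I$ and $-2\pi iD\rho$ on $\Sigma$, and $zWD\to nD(\infty)$ at infinity. Thus
\[
\frac1{2\pi i}\int_IB_+(W_++W_-)\,dx=\int_If\rho\,dx+\int_\Sigma D\rho\,dx-nD(\infty).
\]
By \eqref{eq:VI}, the quantity \eqref{eq:der} therefore equals $\int_0^\infty f\rho\,dx-\tau V_I[f]$ plus a term independent of $\tau$. Now $\int f\rho\,dx=\partial_\tau\log\EE e^{\tau\cN[f]}$. Subtracting the values at $\tau=0$ and integrating proves the identity for small $\tau$. Both sides are entire in $\tau$, so it holds at $\tau=1$.
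\end{proof}

\subsection{Size of the remainder}
Let $\frac12<s\le\frac32$, $\gamma\ge\gamma_0:=\min(\frac14,s-\frac12)$ and $0<\eta\le\theta$. We call an admissible $F$ \emph{$(s,\gamma,\eta,\theta)$-controlled} if
\begin{equation}\label{eq:ctrl}
|B|\lesssim\omega:=\theta(u^{\gamma_0}+u^\gamma)\ \text{on }\Omega,\qquad\int_\cL|\db F|^2|y|^{1-2s}dA\lesssim\eta^2n^{(4s-2)/3}.
\end{equation}

\begin{prop}\label{prop:rem}
Let $F$ be $(s,\gamma,\eta,\theta)$-controlled, with $f$ real and $2\gamma<s+1$.
\begin{enumerate}
\item[(a)] $|\sigma_n^2[f]-V_I[f]|\lesssim\theta^2$.
\item[(b)] Suppose also that $\gamma\le s-\frac12$, and that either $4\gamma<s+1$, or $4\gamma=s+1$ and $\eta^2\log n\lesssim\theta^2$. Put $\beta=\sup_\Omega|B|$. On the complex disc where $\theta|\tau|e^{\beta|\tau|}\le c$,
\begin{equation}\label{eq:exp}
\EE e^{\tau\cN^\circ[f]}=e^{\tau^2\sigma_n^2[f]/2+\mathcal G(\tau)},\qquad|\mathcal G(\tau)|\lesssim\big(\theta|\tau|e^{\beta|\tau|}\big)^3,
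\end{equation}
with $\mathcal G$ holomorphic. In particular $|\kappa_3[f]|\lesssim\theta^3$.
\end{enumerate}
\end{prop}

\begin{proof}
The kernel $|z-\zeta|^{-2}$ is bounded from $L^2$ of one half plane to $L^2$ of the other, by Schur's test with $|y|^{-1/2}$. Let $\lambda$ be a positive measure on $\Omega$ with area density $\lambda'$ on $\cL$. Then \eqref{eq:Kbound} gives
\begin{equation}\label{eq:HS}
\Big(\int|K(z,z)|\,d\lambda\Big)^2+\iint|K|^2d\lambda\,d\lambda\lesssim\Big(\int\frac\cE\delta\,d\lambda\Big)^2+\int_{\cL_0}(\cE\lambda')^2dA .
\end{equation}
Set
\[
J_k=\int_\Omega\frac{\cE\omega^{k-1}}\delta\,d\nu,\qquad L_k=\int_\cL\cE\omega^{k-2}|\db F|^2dA .
\]
Thus $\iint|K|^2d\nu\,d\nu\lesssim J_1^2+L_2$. Since $\omega(z)\asymp\omega(\zeta)$ on $\Pi$, the same argument shows that $\iint|K|^2\omega(z)\,d\nu\,d\nu\lesssim J_1J_2+L_3$.

On $\Sigma$ and on the support of $\nabla\chi$ we have $\cE\lesssim e^{-cu}$. The terms of $\nu$ containing $|B|$ therefore contribute $\lesssim\int_0^\infty\omega^ke^{-cu}\,du/u\lesssim\theta^k$ to $J_k$. For the other term, put $\ell(u)=\min(u,u^{-1/2})$. Along the vertical section of $\cL$ through $x$, with $u=u(x)$,
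\[
\int\cE|y|^{2s-1}dy\lesssim(n^{-2/3}\ell(u))^{2s},\qquad\sup_y\cE|y|^{2s-1}\lesssim(n^{-2/3}\ell(u))^{2s-1}.
\]
Cauchy--Schwarz and \eqref{eq:ctrl} now give
\[
J_k\lesssim\theta^k+\eta\Big(\int_0^{2n^{2/3}}\omega^{2k-2}\ell^{2s}\frac{du}{u^2}\Big)^{1/2},\qquad L_k\lesssim\eta^2\sup_u\omega^{k-2}\ell^{2s-1}.
\]
The integral converges at $0$ since $s>\frac12$. For $u\ge1$ its integrand is $\asymp\theta^{2k-2}u^{(2k-2)\gamma-s-2}$. Hence
\begin{equation}\label{eq:JL}
J_1\lesssim\theta,\qquad J_2+L_2\lesssim\theta^2,\qquad\text{and in case (b) }\ J_3+L_3\lesssim\theta^3 .
\end{equation}
These bounds hold for any value of the constant $c>0$ in $\cE$.

By \eqref{eq:muk}, $\|K\mu^\tau\|_{\rm HS}\lesssim\theta|\tau|e^{\beta|\tau|}$. When this norm is at most $\frac12$,
\[
\log{\det}_2(1+K\mu^\tau)=-\frac12\iint K^2d\mu^\tau d\mu^\tau+O(\|K\mu^\tau\|_{\rm HS}^3).
\]
Comparing coefficients of $\tau^2$ in Proposition \ref{prop:exact} gives
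\[
\sigma_n^2[f]-V_I[f]=\int K(z,z)\,d\mu_2-\iint K^2d\mu_1d\mu_1=O(J_2+J_1^2+L_2),
\]
which is (a). By \eqref{eq:muk}, the terms of order at least three in $\int K(z,z)\,d\mu^\tau$ and in $\iint K^2d\mu^\tau d\mu^\tau$ sum to $O(|\tau|^3e^{2\beta|\tau|}(J_3+J_1J_2+L_3))$. This proves (b).
\end{proof}

\subsection{Extending a Sobolev function}
Band-limited functions are dense in $H^s$. For fixed $n$, the moments and the Laplace transform of $\cN[f]$ are continuous in $f\in H^s$, since $s>\frac12$. In estimating them we may therefore assume that $f$ is band-limited.

Let $f=\sum_{j\ge0}f_j$ be its Littlewood--Paley decomposition by even real multipliers. The sum is finite, $f_j$ is entire with spectrum in $|\xi|\le2^{j+1}$, and $\|f_j\|_2=d_j2^{-js}$ with $\sum d_j^2\lesssim\|f\|_{H^s}^2$. We use the admissible extension
\[
F=\sum_jF_j,\qquad F_j(z)=f_j(z)\chi_0(2^jy).
\]
For $x_*\in\{a,4\}$ let $A(x_*,\delta)=\sum_{2^j\le1/\delta}G_{F_j}(x_*)$. The transforms \eqref{eq:G} of $z$ and $z^2$ are $1$ and $z+\frac{4+a}2$. So there is a unique $p\in\operatorname{span}(z,z^2)$ with $G_p(x_*)=A(x_*,n^{-2/3})$ at both endpoints. Put $P(z)=p(z)\chi_0(|z|/6)$.

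\begin{lemma}\label{lem:ext}
Let $\frac12<s\le\frac32$, and let $f$ be real and band-limited with $\|f\|_{H^s}\lesssim1$.
\begin{enumerate}
\item[(a)] We have $\sup|B|\lesssim1$, and $F$ is $(s,\min(s,1)-\frac12,\eta_n,\theta_n)$-controlled. The same holds for the sum of any subfamily of the $F_j$.
\item[(b)] Let $s\ge1$ and $\gamma=\max(\frac34,s-\frac12)$. The coefficients of $p$ are $O(n^{1/3}\theta_n)$. The function $P$ is $(s,\gamma,\eta_n,\theta_n)$-controlled, and $F-P$ is $(s,\gamma,\eta_n,\eta_n)$-controlled.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\db F_j$ is supported where $2^{-j}\le|y|\le2^{1-j}$. There its $L^2(dx)$ norm is $\lesssim2^j\|f_j\|_2$. So the integral in \eqref{eq:ctrl} is $O(1)$, as required. Also $\db P=0$ on $\cL$.

Let $B_j$ belong to $F_j$, and let $N_j=d_j2^{-j(s-1/2)}$. Bernstein's inequality gives $|f_j|\lesssim N_j$ and $|f_j'|\lesssim2^jN_j$ for $|y|\le2^{1-j}$. Use \eqref{eq:G} for $|y|\le2^{-j}$, and the definition of $D$ elsewhere. This gives
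\[
|B_j(z)|\lesssim N_j\Big(1+|r(z)|\int_I\min\big(2^j,|t-z|^{-1}\big)\frac{dt}{|r(t)|}\Big)\lesssim N_j\log\big(2+2^j\min(\delta,1)\big).
\]
In particular $\sup|B|\lesssim1$. On the disc $|z-x_*|\le2^{-j}$ the integral above is $O(2^{j/2})$, so $|G_{F_j}|\lesssim2^{j/2}N_j=d_j2^{j(1-s)}$ there. By the Schwarz lemma, $B_j=-rG_{F_j}(x_*)+O(N_j(2^j\delta)^{3/2})$ on that disc. Summing over $j$ and using $\frac12<s<2$,
\begin{equation}\label{eq:edge}
B(z)=-r(z)A(x_*,\delta)+O(\delta^{s-1/2}),\qquad\delta=|z-x_*|\le1 .
\end{equation}
Cauchy--Schwarz bounds $|A(x_*,\delta)|$ by a constant times $\delta^{s-1}$, $\log^{1/2}(e/\delta)$ or $1$, according as $s<1$, $s=1$ or $s>1$. Since $|r|\asymp\delta^{1/2}=n^{-1/3}u^{1/2}$, this proves the bound on $B$ in (a) for $\delta\le1$. For $\delta\ge1$ it follows from $\sup|B|\lesssim1$. The argument applies equally to a subfamily.

For (b), put $\Lambda=n^{1/3}\theta_n$. The bound on $A$ shows that $p$ has coefficients $O(\Lambda)$. So $|B_P|\lesssim\Lambda\min(\delta,1)^{1/2}\le\theta_nu^{1/2}$. For $\delta\le1$, \eqref{eq:edge} gives
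\[
|B_{F-P}|\lesssim\delta^{1/2}\big|A(x_*,\delta)-A(x_*,n^{-2/3})\big|+\delta^{s-1/2}+\Lambda\delta^{3/2}.
\]
The difference of the $A$'s is $\lesssim\sum2^{j(1-s)}$, summed over $2^j$ between $1/\delta$ and $n^{2/3}$. For $s>1$ the right side is thus $\lesssim\eta_n(u^{1/2}+u^{s-1/2})$. For $s=1$ it is $\lesssim\eta_nu^{1/2}(1+|\log u|+u^{1/4})$. Both are $\lesssim\eta_n(u^{1/4}+u^\gamma)$. For $\delta\ge1$ we have $|B_{F-P}|\lesssim\Lambda\lesssim\eta_nu^\gamma$.
\end{proof}

The parameters in Lemma \ref{lem:ext}(a) meet all the hypotheses of Proposition \ref{prop:rem}. The borderline case $4\gamma=s+1$ occurs exactly at $s=1$, where $\eta_n^2\log n=\theta_n^2$. Hence \eqref{eq:exp} holds on bounded sets of $H^s$, with $\theta=\theta_n$ and $\beta\lesssim1$.

\section{The error in the variance (proof of Theorem \ref{thm:var})}
Let $\iota(x)=x\chi_0(x/6)$. By \eqref{eq:Kbound}, the probability that an eigenvalue exceeds $6$ is $O(e^{-cn^{2/3}})$. Cutting off a fixed polynomial in this way therefore changes the law and the first three cumulants of its statistic by less than any power of $1/n$.

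\subsection{The upper bound}
By conformal invariance, $4\pi V[h]$ is the Dirichlet energy of the harmonic extension of $h|_{[0,4]}$ to the slit sphere. Comparison with the Poisson extension gives $V[h]\lesssim\|h\|_{H^{1/2}}^2$, and the same holds for $V_I$.

We have $V_I[f]=V[f\circ T]$ with $T(x)=a+(1-a/4)x$. The map $f\mapsto\chi_0(\cdot/6)(f\circ T-f)$ into $H^{1/2}$ has norm $O(1)$ on $H^{1/2}$ and $O(a)$ on $H^{3/2}$. By interpolation, for $\|f\|_{H^s}\le1$,
\begin{equation}\label{eq:VIV}
|V_I[f]-V[f]|\lesssim a^{s-1/2}=\eta_n^3 .
\end{equation}
It remains to bound the quadratic form $\Delta=\sigma_n^2-V_I$. For $s<1$, Lemma \ref{lem:ext}(a) and Proposition \ref{prop:rem}(a) give $|\Delta[f]|\lesssim\eta_n^2$.

Let $1\le s\le\frac32$ and $g=f-P$. For real $|\tau|\le\theta_n/\eta_n$, the function $P+\tau(F-P)$ is $(s,\gamma,\theta_n,\theta_n)$-controlled by Lemma \ref{lem:ext}(b), and $2\gamma<s+1$. So $|\Delta[P+\tau g]|\lesssim\theta_n^2$ on this range of $\tau$. Reading off coefficients,
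\[
|\Delta(P,g)|\lesssim\eta_n\theta_n,\qquad|\Delta[g]|\lesssim\eta_n^2 .
\]
By Wick's formula, the covariances of $\Tr M_n$ and $\Tr M_n^2$ are polynomials in $1/n$. Their constant terms $1,4,18$ agree with \eqref{eq:V}. Hence $|\Delta[P]|\lesssim(n^{1/3}\theta_n)^2/n\lesssim\eta_n\theta_n$. Adding these estimates proves the upper bound.

\subsection{Two test functions}
The kernel $n^{-2/3}K_n(4+n^{-2/3}x,4+n^{-2/3}x')$ converges locally uniformly to a dilate $K_\infty$ of the Airy kernel \cite{F}. Its diagonal $\rho_\infty$ is positive and decreases strictly to $0$ on $(0,\infty)$. Fix a nonzero smooth $h\ge0$, supported in a compact interval of $(0,\infty)$ on which $\rho_\infty$ has mass at most $\frac14$. Put $h_n(x)=h(n^{2/3}(x-4))$. Then $h_n$ vanishes on $[0,4]$ and $\|\eta_nh_n\|_{H^s}\lesssim1$.

\begin{lemma}\label{lem:bump}
We have $\sigma_n^2[h_n]\gtrsim1$, $\kappa_3[h_n]\gtrsim1$ and $\Cov(\cN[\iota],\cN[h_n])\asymp n^{-1/3}$.
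\end{lemma}

\begin{proof}
The first two quantities converge to
\[
\int h^2\rho_\infty-\iint h(x)h(x')K_\infty^2\qquad\text{and}\qquad\int h^3\rho_\infty-3\iint h(x)^2h(x')K_\infty^2+2\Tr(hK_\infty)^3 .
\]
We have $K_\infty(x,x')^2\le\rho_\infty(x)\rho_\infty(x')$, and the trace is nonnegative. By H\"older's inequality the limits are at least $\frac34\int h^2\rho_\infty$ and $\frac14\int h^3\rho_\infty$.

Replacing $e^{-nx}$ by $e^{-n(1-\tau)x}$ in the weight dilates the eigenvalues by $(1-\tau)^{-1}$. Differentiating at $\tau=0$,
\[
\Cov(\Tr M_n,\cN[h_n])=\frac1n\EE\cN[xh_n']=n^{-1/3}\Big(-4\int h\rho_\infty'+o(1)\Big),
\]
and the constant is positive.
\end{proof}

The second function is needed only for $s=1$. Let $g_0\ne0$ be an even Schwartz function whose Fourier transform is nonnegative and supported in $1\le|\xi|\le2$. Let $J$ be the largest integer with $2^{J/2}\le n^{1/15}$, and put
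\[
f_*(x)=J^{-1/2}\sum_{j=1}^J2^{-j/2}\big[g_0(2^j(x-4))-g_0(2^j(x-a))\big].
\]

\begin{lemma}\label{lem:star}
We have $\|f_*\|_{H^{1/2}}\to0$, $\|f_*\|_{H^1}\lesssim1$ and $\|f_*\|_{H^{3/2}}\lesssim n^{1/15}$. The polynomial $p$ attached to $f_*$ is $A_*z$, with $A_*\asymp(\log n)^{1/2}$.
\end{lemma}

\begin{proof}
The summands have disjoint spectra, which gives the norm bounds. All frequencies are $o(n^{2/3})$, so $G_p=G_{f_*}$ at both endpoints. Since $f_*$ is odd about the midpoint of $I$, we have $G_{f_*}(a)=G_{f_*}(4)=:A_*$. Hence $p=A_*z$.

Now $g_0(x)<g_0(0)$ for $x\ne0$. So for $g_0(2^j(x-4))$ the integrand in \eqref{eq:G} at $z=4$ is positive, and by scaling the integral is $\asymp2^{j/2}$. The functions $g_0(2^j(x-a))$ are bounded and uniformly Lipschitz on $[2,4]$, so their integrals are $O(1)$. Thus $A_*\asymp J^{1/2}$.
\end{proof}

\subsection{The lower bound}\label{sec:varlow}
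Let $f_\circ=2\iota$ if $s\ne1$, and $f_\circ=2\iota+f_*$ if $s=1$. Then $V[f_\circ]\to4$. For a suitable $M_0(s)$, the functions $f_\circ+\tau\eta_nh_n$ with $|\tau|\le1$ lie in $\cF_s(M_0)$. Their limiting variance does not depend on $\tau$. Their error $\sigma_n^2-V$ is a quadratic polynomial in $\tau$, so it suffices to find a coefficient of size $\gtrsim\eta_n\theta_n$.

By Lemma \ref{lem:bump}, the coefficient of $\tau^2$ has this size for $s<1$, and the coefficient of $\tau$ has it for $s>1$.

Let $s=1$ and $g_*=f_*-A_*\iota$. By Lemma \ref{lem:ext}(b), the extension of $g_*$ is $(1,\frac34,\eta_n,\eta_n)$-controlled. So are the extensions of band-limited approximations to $\eta_nh_n$. Indeed, Lemma \ref{lem:ext}(a) with exponent $\frac34$ gives $|B|\lesssim\eta_nu^{1/4}$, and with exponent $1$ it gives the bound on $\db F$. Proposition \ref{prop:rem}(a) and polarization yield $|\Delta(g_*,\eta_nh_n)|\lesssim\eta_n^2$. Since $h_n$ vanishes on $I$, this quantity is a covariance. Therefore
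\[
\Cov(\cN[f_\circ],\cN[\eta_nh_n])\ge c(A_*+2)n^{-1/3}\eta_n-C\eta_n^2\gtrsim\eta_n\theta_n .
\]
This completes the proof of Theorem \ref{thm:var}.\qed

\section{Normal approximation (proof of Theorem \ref{thm:BE} and Corollary \ref{cor})}
Let $f\in\cF_s(M)$ and $\phi(t)=\EE e^{it\cN^\circ[f]}$. In upper bounds we may assume $s\le\frac32$, since $\theta_n$ is the same for all $s>1$. By Theorem \ref{thm:var}, $\sigma:=\sigma_n[f]\asymp1$.

\subsection{The characteristic function}
By \eqref{eq:exp} there is $c_1>0$ such that
\begin{equation}\label{eq:small}
|\phi(t)-e^{-\sigma^2t^2/2}|\lesssim\theta_n^3|t|^3e^{C|t|-\sigma^2t^2/2},\qquad|t|\le c_1\log n .
\end{equation}

\begin{lemma}\label{lem:mid}
For $c_1\log n\le|t|\le\log^2n$ we have $|\phi(t)|\lesssim e^{-c\log^2n}$.
\end{lemma}

\begin{proof}
Split $F=F^\flat+F^\sharp$, where $F^\flat=\sum_{2^j\le n^{1/3}}F_j$. Let $\nu^\flat,\nu^\sharp$ be the corresponding measures. The function
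\[
\Phi(\zeta)=\EE\exp\big(it\cN^\circ[f^\flat+\zeta f^\sharp]\big)
\]
is entire and $\Phi(1)=\phi(t)$. We bound it on two circles.

Fix $s'\in(\frac12,s)$ and $0<\varepsilon<(s-s')/3$. Then $\|tn^\varepsilon f^\sharp\|_{H^{s'}}\to0$. On $|\zeta|=n^\varepsilon$, \eqref{eq:exp} with exponent $s'$ gives
\[
|\Phi(\zeta)|\le\EE\exp\big(-t\Im\zeta\,\cN^\circ[f^\sharp]\big)\lesssim1 .
\]

Next let $|\zeta|=e^{-C_1|t|}$, and let $B,\mu,\mu_1$ belong to $it(F^\flat+\zeta F^\sharp)$. By Lemma \ref{lem:ext}(a), $|B|\le C|t|\min(1,\theta_n(1+u))$. Take $C_1=C$. We claim that
\[
\cE\,(|\mu|+|\mu_1|)\lesssim|t|\,\cE^{1/2}(\nu^\flat+\nu^\sharp).
\]
By \eqref{eq:muk} we must absorb a factor $e^{|B|}$ in each term.
\begin{itemize}
\item On $\Sigma$ and on the support of $\nabla\chi$, we have $\cE^{1/2}e^{|B|}\lesssim1$, because $\cE\lesssim e^{-cu}$ and $|t|\theta_n\to0$.
\item On the support of $\db F^\flat$, we have $\delta\ge|y|\ge n^{-1/3}$. So $\cE\le e^{-c\sqrt n}$, and again $\cE^{1/2}e^{|B|}\lesssim1$.
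\item The term $\db F^\sharp$ carries the factor $|\zeta|e^{|B|}\le1$.
\end{itemize}
This proves the claim. By \eqref{eq:HS} and \eqref{eq:JL}, the integral in Proposition \ref{prop:exact} and the Hilbert--Schmidt norm of $K\mu$ on $L^2(|\mu|)$ are both $O(|t|\theta_n)=o(1)$. Also $V_I[f^\flat+\zeta f^\sharp]=V[f]+o(1)$, by \eqref{eq:VIV} and $\|f^\sharp\|_{H^{1/2}}\to0$. Hence $|\Phi(\zeta)|\lesssim e^{-t^2/4}$ on this circle.

Hadamard's three circles theorem now gives
\[
\log|\Phi(1)|\le C-\frac{\varepsilon\log n}{\varepsilon\log n+C_1|t|}\cdot\frac{t^2}4\le C-c|t|\log n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:large}
Let $s_0=\min(s,1)$. There is $c_2>0$ such that $|\phi(t)|\lesssim e^{-c|t|}$ for $|t|\le c_2n^{2s_0-1}$.
\end{lemma}

\begin{proof}
Let $U=e^{itf}$, and let $T_U$ be the compression of multiplication by $U$ to the range of the projection $K_n$. By Andr\'eief's identity and the inequality $x\le e^{x-1}$,
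\[
|\phi(t)|^2=\det(T_U^*T_U)\le e^{\Tr T_U^*T_U-n}=e^{-Q},\qquad Q=\frac12\iint|U(x)-U(x')|^2K_n(x,x')^2dx\,dx' .
\]
By Rellich's theorem and $V[h]\lesssim\|h\|_{H^{1/2}}^2$, the restrictions of $\cF_s(M)$ to $[0,4]$ form a compact subset of $C[0,4]$ containing no constant. Each nonconstant continuous $f$ has $\int(\varrho^2)'f\ne0$ for some real $\varrho\in C_c^\infty(0,4)$. So we can choose $\varrho$ from a fixed finite family with $|\int(\varrho^2)'f|\ge c$.

Near the support of $\varrho$, change variables to $v=\Theta(x)$, keeping the names $f,\varrho,U$. This map and its inverse are smooth uniformly in $n$. The change therefore preserves local $H^{s_0}$ bounds, and it leaves $\int(\varrho^2)'f$ unchanged. Put $H=\varrho U$. By \eqref{eq:sine} and Plancherel's theorem,
\begin{align*}
Q+1&\gtrsim\iint_{\RR^2}|H(v)-H(v')|^2\frac{\sin^2n(v-v')}{(v-v')^2}dv\,dv'\asymp\int|\hat H(\xi)|^2\min(|\xi|,2n)\,d\xi\\
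&\ge\Big|\int|\hat H(\xi)|^2n\sin(\xi/n)\,d\xi\Big|\asymp\Big|n\Im\int\overline{H(v)}H(v+\tfrac1n)\,dv\Big| .
\end{align*}
With $d(v)=f(v+\frac1n)-f(v)$, the last expression is $|n\int\varrho(v)\varrho(v+\frac1n)\sin(td(v))\,dv|$. We have $|\sin\vartheta-\vartheta|\le\vartheta^2$, and $\int d^2\lesssim n^{-2s_0}$ over the support of $\varrho$. Summation by parts gives
\[
n\int\varrho(v)\varrho(v+\tfrac1n)d(v)\,dv=-\int(\varrho^2)'f+O(n^{-1}).
\]
Hence $Q+1\gtrsim c|t|-Ct^2n^{1-2s_0}$, which is at least $c|t|/2$ when $c_2$ is small.
\end{proof}

\subsection{From the third cumulant to the distance}
\begin{lemma}\label{lem:k3}
If $f\in\cF_s(M)$ and $|\kappa_3[f]|=\epsilon\theta_n^3$, then $\dK(\cN^\circ[f]/\sigma,Z)\gtrsim\epsilon^4\theta_n^3$.
\end{lemma}

\begin{proof}
By \eqref{eq:exp} and Cauchy's estimates, $\epsilon\lesssim1$ and
\[
\Im\phi(t)=e^{-\sigma^2t^2/2}\big(-\kappa_3[f]t^3/6+O(\theta_n^3t^4)\big),\qquad0\le t\le1 .
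\]
Take $t_0=c\epsilon$ with $c$ small. On $[t_0,2t_0]$ the function $\Im\phi$ has constant sign and modulus $\gtrsim\epsilon^4\theta_n^3$. Fix a nonzero smooth $k\ge0$ supported in $[1,2]$, and let $\Xi(x)=\int k(t)\sin(t_0tx)\,dt$. Then $\EE\Xi(\sigma Z)=0$, while $|\EE\Xi(\cN^\circ[f])|\gtrsim\epsilon^4\theta_n^3$. The difference of these expectations is at most $\|\Xi'\|_1\dK(\cN^\circ[f],\sigma Z)$, and $\|\Xi'\|_1$ is finite and independent of $t_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:BE}}
Let $T=c_2\theta_n^{-3}$, so that $T\le c_2n^{2s_0-1}$. Esseen's smoothing inequality gives
\[
\dK(\cN^\circ[f],\sigma Z)\lesssim\int_{-T}^T\frac{|\phi(t)-e^{-\sigma^2t^2/2}|}{|t|}dt+\frac1T .
\]
By \eqref{eq:small}, the range $|t|\le c_1\log n$ contributes $O(\theta_n^3)$. By Lemmas \ref{lem:mid} and \ref{lem:large}, the rest of the integral is $O(e^{-c\log^2n})$. This proves the upper bound.

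For the lower bound, by Lemma \ref{lem:k3} we need $f\in\cF_s(M_0)$ with $|\kappa_3[f]|\gtrsim\theta_n^3$. We use the functions of Section \ref{sec:varlow}.

\emph{The case $s>1$.} The variable $n\Tr M_n$ has the Gamma law of shape $n(n+\alpha)$. So $\kappa_3[\iota]\sim2/n$, and we take $f=2\iota$.

\emph{The case $s<1$.} The cubic polynomial $\tau\mapsto\kappa_3[2\iota+\tau\eta_nh_n]$ has leading coefficient $\gtrsim\eta_n^3$ by Lemma \ref{lem:bump}. Its maximum modulus on $[-1,1]$ is therefore $\gtrsim\eta_n^3$.

\emph{The case $s=1$.} Apply Lemma \ref{lem:ext} with exponent $\frac32$ to $n^{-1/15}f_*$. The extension of $g_*=f_*-A_*\iota$ then satisfies
\[
|B|\lesssim n^{1/15}\min\big(1,n^{-2/3}(u^{1/4}+u)\big)\lesssim n^{-1/3}(u^{1/4}+u^{3/5}).
\]
So for $|\tau|\le1$, the function $\tau\iota+g_*$ has an extension that is $(\frac32,\frac35,n^{-1/3},n^{-1/3})$-controlled. As $4\cdot\frac35<\frac52$, Proposition \ref{prop:rem}(b) gives $|\kappa_3[\tau\iota+g_*]|\lesssim1/n$ for $|\tau|\le1$. All coefficients of this cubic in $\tau$ are thus $O(1/n)$, and the leading one is $\kappa_3[\iota]\sim2/n$. Evaluating at $\tau=A_*+2$,
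\[
\kappa_3[2\iota+f_*]\ge\frac{A_*^3-CA_*^2}n\gtrsim\frac{(\log n)^{3/2}}n .
\]

Finally, let $\varepsilon_n\to0$. We have shown that the continuous cubic forms $\varepsilon_n^{-1/4}\theta_n^{-3}\kappa_3[\cdot]$ have unbounded norms on real $H^s$. By polarization they are not uniformly bounded on any ball. Baire's theorem shows that they are unbounded at a dense set of $f$, and this set meets the open set $\{V>0\}$. A multiple of such an $f$ lies in some $\cF_s(M)$, and Lemma \ref{lem:k3} gives the last assertion.\qed

\subsection{Proof of Corollary \ref{cor}}
For $f\in\cF_s(M)$ we have $\dK(\sigma Z,\sqrt{V[f]}\,Z)\asymp|\sigma^2-V[f]|$. By Theorem \ref{thm:BE}, the distance in the corollary differs from this one by $O(\theta_n^3)$.

If $s<\frac32$, then $\theta_n^3=o(\eta_n\theta_n)$. Both bounds follow from Theorem \ref{thm:var}, whose lower bound was obtained inside $\cF_s(M_0)$.

If $s\ge\frac32$, the upper bound $O(1/n)$ follows from the two theorems with exponent $\frac32$. For the lower bound take $f=2\iota$. By the Edgeworth expansion, a Gamma variable of shape $k$ lies below its mean with probability $\frac12+(1+o(1))/(3\sqrt{2\pi k})$. With $k=n(n+\alpha)$, the two distribution functions differ at $0$ by $\gtrsim1/n$.\qed

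\end{document}
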